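\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HL}[1]{\mu\mathrm{HL}^{1}_{#1}}
\newcommand{\PR}{\mathsf{Pr}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\may}[2]{\langle #1\rangle_{#2}}
\newcommand{\must}[2]{[#1]_{#2}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Go}{\mathsf{Go}}
\newcommand{\Ctl}{\mathsf{Ctl}}

\title{Tight Time Bounds for Model-Checking\\ the Order-1 Higher-Dimensional $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many process equivalences can be decided by model checking a fixed formula of a higher-order,
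higher-dimensional modal fixpoint logic. For formulas of order 1, dimension 2 and size $k$, and
systems with $n$ states, Lange, Lozes and Vargas Guzm\'an gave the time bound
$\Oh(n^2\cdot 2^{k^2n^2})$.

We determine the worst-case cost up to a polynomial factor. Every such formula has a \emph{weight}
$w<k$, obtained by counting the arguments of its recursive functions. A fixed formula of weight $w$
can be checked in time $2^{wn^2}\cdot n^{\Oh(1)}$. For every $w\ge1$ there is a formula of weight $w$
and size $\Oh(w)$ for which every deterministic word RAM needs $2^{wn^2}/n^{\Oh(1)}$ steps. The lower
bound is unconditional. In terms of formula size, the optimal bound is $2^{\Theta(kn^2)}$. The
results hold in every fixed dimension $d$, with $n^d$ in place of $n^2$.
\end{abstract}

\section{Introduction}

A process equivalence says when two states of a labeled transition system (LTS) behave alike.
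Concurrency theory knows many such relations, and it is desirable to decide them by one method.
Lange, Lozes and Vargas Guzm\'an \cite{LLV12} proposed \emph{defining formulas} for this purpose. An
equivalence is written down once, in a logic that combines the higher-dimensional $\mu$-calculus
\cite{Otto} with the higher-order fixpoint logic HFL \cite{VV}, and a model checker does the rest.

Their main theorem concerns the fragment $\HL2$ of order 1 and dimension 2, whose formulas define
recursive functions on sets of pairs of states. It states that a formula of size $k$ can be checked on
two LTS with $n$ states in time $\Oh(n^2\cdot2^{k^2n^2})$. A function with $m$ arguments is stored as
a table with $2^{mn^2}$ rows, and the whole table is recomputed in each round of a nested fixpoint
iteration.

In this paper we find the optimal exponent. It is governed by the \emph{weight} $w$ of the formula.
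For an alternation-free formula this is the \emph{width} $m$, the largest number of sets that a
recursive function receives as arguments or takes from its context. Where least and greatest
fixpoints are mutually recursive, the largest widths of the two kinds are added. Thus
$m\le w\le 2m<k$. We prove two results, both for deterministic word RAMs.
\begin{itemize}
\item Every fixed $\HL2$ formula of weight $w$ can be checked in time $2^{wn^2}\cdot n^{\Oh(1)}$. With
the formula as part of the input, the same algorithm takes time $2^{\Oh(kn^2)}$
(Thm.~\ref{thm:upper}).
\item For every $w\ge1$ there is a formula of weight $w$ and size $\Oh(w)$ for which every algorithm
needs $2^{wn^2}/n^{\Oh(1)}$ steps in the worst case, for all large $n$ (Thm.~\ref{thm:lower}). No
complexity-theoretic assumption is used.
\end{itemize}
So an alternation-free formula can be checked in about the time needed to write its tables down once,
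and in general no algorithm is faster, whether or not it uses tables. Both results are proved for
every fixed dimension. Tightness refers to the hardest formulas of a given weight or size. Particular
formulas can be much easier, and for alternating formulas measured by width alone, a gap between the
exponents $mn^2$ and $2mn^2$ remains.

Earlier work locates the problem in a complexity class. Axelsson, Lange and Somla \cite{ALS} showed
that model checking HFL at order 1 is EXPTIME-complete, and a product construction carries the upper
bound over to every fixed dimension \cite{BKL}. The journal version \cite{LLV14} of \cite{LLV12}
identifies fragments in PTIME and PSPACE. With unbounded dimension and operators that rearrange
tuples, order 1 captures bisimulation-invariant EXPTIME \cite{LL,BKL}. There are also algorithms based
on typability games \cite{KLB,HKT} and on need-driven evaluation \cite{Jor,BKLS}. A bound of the form
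$2^{\Oh(kn^2)}$ can be obtained by applying general algorithms for nested fixpoints \cite{HS,ANP} to
tables, or from the recently reported polynomial-time algorithms for parity games (see \cite{Comin}).
These routes raise the table size to a power, so they lose a constant factor in the exponent. To our
knowledge, neither the upper nor the lower bound with exponent $wn^2$ was known.

Nested calls such as $F(F(X))$ play a central part in both proofs. In the upper bound they are an
obstacle, because the rows on which a row depends change during the iteration. We use a work list with
dynamic dependencies, as in program analysis \cite{Jor,FS}, and keep the table monotone at all times.
Each row then consults only polynomially many rows during the entire run. Alternation is removed with
the universal trees of Jurdzi\'nski and Lazi\'c \cite{JL}, following \cite{HS,ANP}.

In the lower bound, nested calls provide random access. We store a point in time in the arguments of
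one function, using all but $\Oh(\log n)$ of their bits, and let the function return what a RAM does at
that time. The construction draws on persistent search trees \cite{DSST} and on Berkowitz's
pseudo-complements \cite{Ber}. It ends with a diagonal argument as in the time hierarchy theorem
\cite{CR}, a route to unconditional bounds that is known from pebble games \cite{AIK}.

Sect.~\ref{sec:logic} recalls the logic and defines width and weight. Sect.~\ref{sec:eq} turns
formulas into equation systems. Sect.~\ref{sec:mc} contains the algorithm and Sect.~\ref{sec:lower}
the lower bound. Sect.~\ref{sec:concl} lists open questions. An appendix contains the construction of
a known automaton in the form needed here.

\section{The Order-1 Higher-Dimensional $\mu$-Calculus}
\label{sec:logic}

\subsection{Syntax and Semantics}

Fix a dimension $d\ge1$; constants hidden in $\Oh$ may depend on it. Logarithms are to base 2. Let
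$\T_1,\dots,\T_d$ be finite LTS, given by one adjacency matrix per action. We write $S$ for the
product of their state sets and put $N=|S|$. Formulas are given by
\[
\Phi,\Psi ::= \top \mid \may ai\Phi \mid \neg\Phi \mid \Phi\wedge\Psi \mid X \mid F \mid
\lambda X^v.\Phi \mid \mu F{:}\tau.\Phi \mid \Phi\,\Psi ,
\]
where $a$ is an action, $1\le i\le d$, and $v\in\{+,-,0\}$ is a variance. As in
\cite[Sect.~5]{LLV12}, $\HL d$ consists of the closed formulas of type $\PR$ in which every subformula
has a type $\PR^{v_1}\to\dots\to\PR^{v_r}\to\PR$. The number $r\ge0$ is its \emph{arity}. This type
denotes the functions $(2^S)^r\to2^S$ that are monotone in the arguments of variance $+$ and antitone
in those of variance $-$, ordered pointwise. Variance $0$ imposes no condition.

The formula $\may ai\Phi$ holds of a tuple if replacing its $i$-th component by some $a$-successor
gives a tuple that satisfies $\Phi$. The binder $\mu$ denotes the least fixpoint, and the other
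operators have their usual meaning. We write $\sem\Phi$ for the denotation of $\Phi$, use
$\bot,\vee,\must ai$ as abbreviations, and assume that no variable is bound twice.

Call a negation, or the passage to an argument of variance $-$, a \emph{flip}. Apart from the matching
of types, the typing rules of \cite{LLV12} amount to two conditions.
\begin{enumerate}
\item[(T1)] The number of flips between a variable and its binder is even for fixpoint variables and
for variables of variance $+$. It is odd for variables of variance $-$.
\item[(T2)] Only $\lambda$-variables of variance $0$ occur free in an argument of variance $0$.
\end{enumerate}

\subsection{Width and Weight}

The \emph{size} $k$ of $\Phi$ is the number of nodes of its syntax tree. Give every subformula
occurrence a \emph{sign}. The whole formula has sign $+$, each flip changes the sign, and an argument
of variance $0$ has sign $+$. The \emph{kind} of a fixpoint subformula is $\mu$ (least) if its sign is
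$+$, and $\nu$ (greatest) otherwise.

The \emph{context} of a fixpoint subformula consists of its free $\lambda$-variables together with the
contexts of those fixpoint formulas whose variables are free in it. Its \emph{width} is its arity plus
the size of its context. A fixpoint subformula without free fixpoint variables is a \emph{root}. The
\emph{block} of a root consists of the root and all non-root fixpoint subformulas for which it is the
nearest enclosing root. For a block, let $m_\mu$ and $m_\nu$ be the largest widths of its members of
kind $\mu$ and $\nu$, with $\max\emptyset=0$. We define
\begin{itemize}
\item the \emph{width} $m$ of $\Phi$ as the largest width of a fixpoint subformula,
\item the \emph{weight} $w$ of $\Phi$ as the largest value of $m_\mu+m_\nu$ over all blocks,
\item the \emph{alternation number} $h$ of $\Phi$ as the largest number of changes of kind along a
chain of nested members of one block.
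\end{itemize}
The formula is \emph{alternation-free} if $h=0$, and then $w=m$. For instance, the test for trace
equivalence in \cite{LLV12},
\[
\Big(\mu F.\lambda X.\lambda Y.\,(X\wedge Y)\vee\bigvee_a F\ \may a1X\ \must a2Y\Big)\ \top\ \bot ,
\]
has $h=0$ and $w=m=2$.

For any subformula, the arity plus the number of $\lambda$-binders above it is at most the number of
applications above it, by induction from the top of the syntax tree. Applications are binary nodes, so
there are fewer than $k/2$ of them. Hence
\[
m\le w\le 2m<k .
\]

Time is measured on a deterministic unit-cost word RAM. It has a read-only input array, a memory that
is initially zero, and a fixed finite set of polynomial-time computable word operations that includes
the usual ones. The word length depends only on $k$ and $N$. It is $\Oh(kN)$, which suffices to address
the tables.

\section{Formulas as Equation Systems}
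\label{sec:eq}

The usual way to make an argument of variance $0$ monotone is to pass its complement as well
\cite{Lozes}. That would double the exponent, so we keep such arguments and isolate them.

A \emph{system} is a list of equations $F(X_1,\dots,X_r)=_\sigma t_F$ with $\sigma\in\{\mu,\nu\}$.
Every parameter position is declared \emph{monotone} or \emph{rigid}. The terms $t_F$ are directed
acyclic graphs built from the parameters, $\top,\bot,\wedge,\vee,\neg,\may ai,\must ai$ and calls
$G(t_1,\dots,t_j)$. Here $G$ is a symbol of the system or an \emph{external} function, given by a
table. A term is \emph{rigid} if it contains no monotone parameter and no symbol of the system. We
require that only rigid terms are negated or placed in rigid positions.

All functions, including the external ones, are monotone in their monotone positions. Every term is
therefore monotone in the monotone parameters and in the symbols. The \emph{solution} of the system is
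the usual nested fixpoint, with earlier equations outermost.

\begin{lemma}\label{lem:nf}
The blocks of a formula $\Phi\in\HL d$ of size $k$ can be translated in polynomial time into systems
with the following properties.
\begin{enumerate}
\item Each member of a block gives one equation of the same kind. Its number of parameters is the
member's width, and its term has size $\Oh(k^2)$. The equations may be listed in any order in which
enclosing formulas come first.
\item The external functions of a block are the solutions for roots nested inside it.
\item $\sem\Phi$ is the value of a term of size $\Oh(k^2)$ over the solutions for the roots.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove flips. For $A\subseteq S$ let $A^+=A^0=A$ and $A^-=S\setminus A$. For a function $f$
with variances $v_1,\dots,v_r$ and a sign $\varepsilon$ let
\[
f^\varepsilon(A_1,\dots,A_r)=f(A_1^{\varepsilon v_1},\dots,A_r^{\varepsilon v_r})^\varepsilon ,
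\]
where signs are multiplied and $\varepsilon0=0$. The map $f\mapsto f^\varepsilon$ is a bijection onto
the functions that are monotone in all positions with $v_i\ne0$. It preserves the order if
$\varepsilon=+$ and reverses it otherwise.

Erase all negations. At occurrences of sign $-$, replace $\top,\wedge,\may ai,\mu$ by
$\bot,\vee,\must ai,\nu$, and replace variables $X$ of variance $0$ by $\neg X$. Let a variable $X^v$ or
$F$ that is bound at sign $\varepsilon$ now stand for $X^{\varepsilon v}$ or $F^\varepsilon$,
respectively. By induction, an occurrence $\Psi$ of sign $\varepsilon$ turns into a formula denoting
$\sem\Psi^\varepsilon$. The case of variables follows from (T1) and (T2). Applications and
abstractions use $(f\,A)^\varepsilon=f^\varepsilon(A^{\varepsilon v_1})$, and fixpoints use the
bijection above. Positions of variance $0$ are declared rigid and all others monotone.

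Next we apply $\lambda$-lifting, as in \cite{KLB}. Going from the outside in, replace each
$\sigma F.\Psi$ with context $\bar X$ by $(\sigma F.\lambda\bar X.\Psi[F\bar X/F])\,\bar X$. This
preserves the semantics, since the approximants of the two fixpoints agree for every value of $\bar X$.
Afterwards no fixpoint formula has a free $\lambda$-variable, and its arity is its former width. In
particular, roots are closed and can be treated as constants in the enclosing block.

To obtain $t_F$, apply the body of $F$ to a full list of parameters, replace its maximal fixpoint
subformulas by their symbols, and $\beta$-reduce. Only terms of type $\PR$ are substituted. They are
shared instead of copied, so $t_F$ has size $\Oh(k^2)$. This is the standard passage from a nested
fixpoint formula to a hierarchical equation system. The term for $\Phi$ is obtained in the same way.

By (T2), an argument of variance $0$ has only free variables of variance $0$, and its maximal fixpoint
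subformulas are roots. Variables of variance $0$ are only ever replaced by such arguments or by rigid
parameters. Hence all terms that are negated or stand in rigid positions are rigid.
\end{proof}

Every system has a \emph{dual}. Replace each symbol and each external function $f$ by $f^-$, exchange
$\mu$ and $\nu$, and push the complement through the terms by De Morgan's laws. Rigid arguments stay as
they are, and a rigid term reached by the complement is negated. The solution of the dual consists of
the functions $f^-$ for $f$ in the original solution. It therefore suffices to solve either of the two.

\section{Model-Checking $\HL d$}
\label{sec:mc}

A \emph{row} of a system is a pair $(F,\bar A)$ of a symbol and a tuple of arguments. A \emph{cell} is
a triple $(F,\bar A,\bar p)$ with $\bar p\in S$. We write $\bar A\sqsubseteq\bar B$ if
$A_i\subseteq B_i$ in monotone positions and $A_i=B_i$ in rigid ones. In this case $(F,\bar A,\bar p)$
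is \emph{below} $(F,\bar B,\bar p)$. The interpretations of the symbols correspond to the upward closed
sets $U$ of cells. For such a set let
\[
\Gamma(U)=\{(F,\bar A,\bar p) : \bar p \text{ belongs to the value of } t_F \text{ on } \bar A
\text{ under } U\}.
\]
This is a monotone operator on the upward closed sets.

\subsection{An Algorithm for Greatest Fixpoints}

If all equations are of kind $\nu$, then the solution is the greatest fixpoint $U^*$ of $\Gamma$.
Algorithm~\ref{alg:gfp} computes it. A row is evaluated again only when a row that it has read
changes. Whenever a cell is deleted, so are all cells below it. Without this second rule the table
could cease to be monotone, and the arguments of nested calls could both grow and shrink.

\begin{algorithm}[t]
\caption{Solving a System of Greatest Fixpoints}
\label{alg:gfp}
\begin{algorithmic}[1]
\Procedure{Solve}{}
\State $U\gets$ all cells; \ $\mathcal W\gets$ all rows \Comment{the work list $\mathcal W$ is a set}
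\State $\mathit{readers}(\rho)\gets$ empty list, for every row $\rho$
\While{$\mathcal W\neq\emptyset$}
  \State take a row $(F,\bar A)$ out of $\mathcal W$
  \State $V\gets$ the value of $t_F$ on $\bar A$ under $U$
  \State append $(F,\bar A)$ to $\mathit{readers}(\rho)$ for every row $\rho$ read in this evaluation
  \ForAll{$\bar p\in S\setminus V$} \Call{Delete}{$F,\bar A,\bar p$} \EndFor
\EndWhile
\State \textbf{return} $U$
\EndProcedure
\Procedure{Delete}{$F,\bar A,\bar p$}
\If{$(F,\bar A,\bar p)\in U$}
  \State remove $(F,\bar A,\bar p)$ from $U$
  \State add the members of $\mathit{readers}(F,\bar A)$ to $\mathcal W$ and empty this list
  \ForAll{$\bar B$ obtained from $\bar A$ by removing one element in a monotone position}
    \State \Call{Delete}{$F,\bar B,\bar p$}
  \EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gfp}
Consider a system of $r\le2^{\Oh(kN)}$ equations of kind $\nu$, each with at most $m\le k$ parameters
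and a term of size $\Oh(k^2)$. Given the external tables, Algorithm~\ref{alg:gfp} solves it in time
$r\cdot2^{mN}\cdot(kN)^{\Oh(1)}$.
\end{lemma}

\begin{proof}
We claim that between iterations of the main loop, $U$ is upward closed and contains $U^*$. This holds
initially. A call of \textsc{Delete} from the main loop removes exactly the cells of $U$ below the given
one. Indeed, such a cell is reached by removing one element at a time, and all cells on the way lie in
$U$ because $U$ is upward closed. So $U$ stays upward closed. The given cell is not in
$\Gamma(U)\supseteq\Gamma(U^*)=U^*$, where $U$ is taken at the time of the evaluation. Since $U^*$ is
upward closed, no removed cell is in $U^*$. This proves the claim.

On termination, no row has seen a change in the rows that it read in its last evaluation, for
otherwise it would have returned to $\mathcal W$. So the value $V$ computed then is still the value of
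its term, and the cells of the row outside $V$ have been deleted. Thus $U\subseteq\Gamma(U)$, which
gives $U\subseteq U^*$ and hence $U=U^*$.

For the running time, fix a row $(F,\bar A)$. It is evaluated under a decreasing sequence of upward
closed sets. Hence the value of every subterm of $t_F$ decreases from one evaluation to the next, and
is constant if the subterm is rigid. The argument tuples of any one call of a symbol in $t_F$ thus form
a descending chain, which has at most $mN+1$ distinct members. So $(F,\bar A)$ reads only
$\Oh(k^2(mN+1))$ distinct rows during the whole run. Each of these loses a cell at most $N$ times.
Therefore $(F,\bar A)$ is evaluated $\Oh(k^2(mN+1)N)$ times, at polynomial cost each.

There are at most $r2^{mN}$ rows. The handling of a list entry is charged to the evaluation that
created it. Each cell is removed at most once and then causes at most $mN$ further calls of
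\textsc{Delete}.
\end{proof}

\subsection{Eliminating Alternation}

We now reduce an arbitrary system to one of greatest fixpoints. The reduction is that of
\cite{HS,ANP}. What matters here is that it leaves the size of each term and the number of parameters
unchanged, so that Lemma~\ref{lem:gfp} applies to the result. It rests on two known facts.

\begin{proposition}[{\cite{BKMP}; see also \cite[Thm.~4.3]{HS}}]\label{prop:game}
Let $C=C_1\uplus\dots\uplus C_r$ be finite and $g:2^C\to2^C$ monotone. Consider the equations
$U_i=_{\sigma_i}g(U_1\cup\dots\cup U_r)\cap C_i$, with the first outermost. Give the elements of $C_i$
a priority $\Omega_i\ge0$, such that $\Omega_1\ge\dots\ge\Omega_r$ and $\Omega_i$ is even iff
$\sigma_i=\nu$. Then $c$ belongs to the solution iff Eloise wins the following parity game from $c$.
At $c$ she chooses a set $J$ with $c\in g(J)$, and Abelard chooses the next position in $J$. A player
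who cannot move loses. Eloise wins an infinite play iff the largest priority seen infinitely often is
even.
\end{proposition}

We apply this to the cells of a system, with $g(J)=\Gamma({\uparrow}J)$, where ${\uparrow}J$ is the
upward closure of $J$. All values of $g$ are upward closed, and $g$ agrees with $\Gamma$ on upward
closed sets. So nested fixpoint iteration gives the same solution for $g$ as for $\Gamma$.

The second fact is the automaton form \cite{CFGO} of the construction in \cite{JL}. A proof is given in
Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:aut}
For $L,h\ge0$ there is a deterministic automaton $\mathcal A_{L,h}$ over $\{0,\dots,2h\}$ with a
partial transition function and at most $2^L\binom{L+h}{h}$ states, constructible in time polynomial
in $L+h$ per state, such that the following hold.
\begin{enumerate}
\item[(a)] If it has a run on an infinite word, then the largest letter occurring infinitely often is
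even.
\item[(b)] Take a finite graph whose vertices have priorities from the alphabet. If the largest
priority on every cycle is even and fewer than $2^L$ vertices have odd priority, then the automaton
has a run on the priority sequence of every path.
\end{enumerate}
\end{proposition}

Take a system whose symbols have priorities $\Omega(F)\le2h$ as in Prop.~\ref{prop:game}, and which has
fewer than $2^L$ cells of odd priority. Let $\delta$ be the transition function of $\mathcal A_{L,h}$
and $z_0$ its initial state. The \emph{flattened} system has an equation
\[
F^z(\bar X)=_\nu
\begin{cases}
t_F \text{ with every symbol $G$ of the system replaced by } G^{z'} & \text{if } \delta(z,\Omega(F))=z',\\
\bot & \text{if } \delta(z,\Omega(F)) \text{ is undefined}
\end{cases}
\]
for every symbol $F$ and state $z$.

\begin{lemma}\label{lem:flat}
The solution for $F^{z_0}$ in the flattened system is the solution for $F$ in the original one.
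\end{lemma}

\begin{proof}
Apply Prop.~\ref{prop:game} to both systems. At a cell of $F^z$, the legality of Eloise's move depends
only on its cells with superscript $z'$, and she gains nothing by including others. So the game of the
flattened system is the original game with a new objective. The automaton reads the priorities along
the play, Eloise loses if it gets stuck, and she wins all infinite plays.

A winning strategy for this objective wins the parity game by (a). Conversely, if Eloise wins the
parity game from a cell, then she has a positional winning strategy \cite{EJ}. The cells reachable
under it form a graph in which the largest priority on every cycle is even. By (b), the automaton does
not get stuck on any play that follows this strategy.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Phi\in\HL d$ have size $k$, weight $w$ and alternation number $h$, and let $\T_1,\dots,\T_d$ be
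finite LTS whose numbers of states have product $N$. Then $\sem\Phi$ can be computed in time
\[
2^{wN}\cdot(kN)^{\Oh(h+1)} .
\]
The running time of the same algorithm is also bounded by $2^{\Oh(kN)}$, whatever $h$ is.
\end{theorem}

\begin{proof}
Solve the systems of Lemma~\ref{lem:nf} from the innermost block outwards, and then evaluate the term
for $\Phi$. There are at most $k$ blocks, so it suffices to bound the time for one.

If the block has only one kind of equation, we may assume by duality that this kind is $\nu$.
Lemma~\ref{lem:gfp} then gives time $2^{wN}(kN)^{\Oh(1)}$.

Otherwise $h\ge1$, and by duality we may assume $m_\mu\le m_\nu$. Give the root the priority $h$ or
$h+1$, whichever has the parity required by its kind. Going inwards, lower the priority by one at each
change of kind. All priorities lie in $\{0,\dots,2h\}$, and the equations can be listed by decreasing
priority with enclosing formulas first. At most $kN2^{m_\mu N}$ cells have odd priority, so we can take
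$L=m_\mu N+\lfloor\log(kN)\rfloor+1$. The flattened system has at most $k2^L\binom{L+h}h$ equations,
each with at most $m_\nu$ parameters. By Lemmas~\ref{lem:gfp} and~\ref{lem:flat}, the block is solved
in time
\[
2^{(m_\mu+m_\nu)N}\cdot\binom{L+h}{h}\cdot(kN)^{\Oh(1)} .
\]
Now $m_\mu+m_\nu\le w<k$, $L=\Oh(kN)$ and $h\le k$. The first bound follows from
$\binom{L+h}h\le(L+1)^h$ and the second from $\binom{L+h}h\le2^{L+h}$.
\end{proof}

\begin{corollary}\label{cor:upper}
On two LTS with at most $n$ states each, a fixed $\HL2$ formula of weight $w$ can be checked in time
$2^{wn^2}n^{\Oh(1)}$. Alternation-free $\HL2$ formulas of size $k$ and width $m$ can be checked in time
$2^{mn^2}(kn)^{\Oh(1)}$.
\end{corollary}

\section{Computations as Formulas}
\label{sec:lower}

In this section we construct a formula of width $m$ that simulates almost $2^{mN}$ steps of any RAM.
The program of the RAM is written into the LTS, and its input is that same LTS.

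\subsection{The Hard Instances}

Let $n\ge2$, $[n]=\{0,\dots,n-1\}$, $\ell=\lceil\log n\rceil$, $S=[n]^d$ and $N=n^d$. A
\emph{specification} is a word $e=e_0\dots e_{n-1}\in\{0,1\}^n$ that encodes, with padding, a RAM
program $\Pi$ and positive integers $m,R,\omega$ in binary. With $\kappa=2\ell R$, we require
\[
m<n,\qquad 2\kappa\le n,\qquad \omega\le N^2 .
\]
The $m$ arguments of a function offer $mN$ bits. We reserve $\kappa$ of them for $R$ registers with
values in $[n]$, and use the set $D$ of the remaining ones for data:
\[
K=\{(z,\dots,z)\in S: z<\kappa\},\qquad D=(\{1,\dots,m\}\times S)\setminus(\{m\}\times K).
\]
The value $r\in[n]$ of register $j\in[R]$ has the code
$C_j(r)=\{2\ell j+2i+r^{(i)} : 0\le i<\ell\}\subseteq[\kappa]$, where $r^{(i)}$ is the $i$-th bit of
$r$. Codes of different registers are disjoint, and $C_j(r)\subseteq C_j(r')$ only if $r=r'$.

The LTS $\T_e$ has the states $[n]$ and the following transitions.
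\begin{itemize}
\item $p\xrightarrow{s}(p-1)\bmod n$ for all $p$.
\item $r\xrightarrow{b_j}z$ and $z\xrightarrow{c_j}r$ for all $j\in[R]$, $r\in[n]$ and $z\in C_j(r)$.
\item For each set $U$ in the list $\{0\},\{1\},\dots,\{\max(m,R)\},[\kappa],\{p:e_p=1\}$ there is an
action that labels a loop on exactly the states in $U$. We call this action $U$ too.
\end{itemize}
The action names depend only on $m$ and $R$. The instance $I_e$ consists of $d$ copies of $\T_e$ and
the tuple $(0,\dots,0)$. Finally, put
\[
W=\lfloor|D|/2\rfloor,\qquad t_{\max}=\binom{|D|}{W}-1 ,
\]
and let $\beta_e=0$ if $\Pi$, run with word length $\omega$, accepts $I_e$ within $t_{\max}$ steps.
Otherwise let $\beta_e=1$.

\subsection{From Machines to Recursive Circuits}

A \emph{recursive circuit} over $D$ is a list of gates. A gate is a constant, an input $c\in D$, the
conjunction or disjunction of two earlier gates, or a \emph{call} $(g';(g_c)_{c\in D})$. In a call, the
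$g_c$ are earlier gates and the target $g'$ is any gate. For $x\subseteq D$, the relation
$g(x)\Downarrow b$, read ``$g$ has value $b$ at $x$'', is defined inductively.
\begin{itemize}
\item A constant has its value. An input $c$ has value $1$ if $c\in x$, and $0$ otherwise.
\item A conjunction has value $1$ if both predecessors have value $1$. It has value $0$ if one of them
has value $0$, even if the other has no value. Disjunctions are dual.
\item Suppose that $g_c(x)\Downarrow b_c$ for all $c\in D$ and that $g'(\{c:b_c=1\})\Downarrow b$. Then
the call $(g';(g_c)_{c\in D})$ has value $b$ at $x$.
\end{itemize}

\begin{lemma}\label{lem:circuit}
From a specification $e$ one can compute in logarithmic space a recursive circuit over $D$ and a gate
$g_{\mathrm{out}}$ with $g_{\mathrm{out}}(\emptyset)\Downarrow\beta_e$.
\end{lemma}

\begin{proof}
\emph{Records.} Consider the run of $\Pi$ on $I_e$. Let $\sigma_t$ be the processor state after step
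$t$. It consists of the program counter, the processor registers and a flag for acceptance. We may
assume that each step $t\ge1$ reads one memory address $a_t\in\{0,1\}^\omega$ and writes a value $v_t$
to it, possibly the old one. After halting, the state is repeated. The address $a_t$ is computable in
polynomial time from $e$ and $\sigma_{t-1}$. So are $\sigma_t$ and $v_t$, given also the old content of
$a_t$. Here we use that $I_e$ is computable from $e$ in polynomial time.

For $0\le i<\omega$, let $\pi_{t,i}$ be the largest $u$ with $1\le u<t$ such that the longest common
prefix of $a_u$ and $a_t$ has length exactly $i$. Let it be $0$ if there is no such $u$. The
\emph{record} of time $t$ is
\[
\rho_t=(\sigma_t,a_t,v_t,\pi_{t,0},\dots,\pi_{t,\omega-1}),\qquad\text{with }
\rho_0=(\sigma_0,0,\dots,0).
\]
For $t\le t_{\max}$ it is a bit string of a fixed length polynomial in $n$. It describes the path
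that step $t$ adds to a persistent binary tree of memory contents.

Let $t\ge1$. For $0\le i\le\omega$, let $u_i$ be the largest $u$ with $1\le u<t$ such that $a_u$ and
$a_t$ agree on the first $i$ bits, or $0$ if there is none. Then $u_0=t-1$, so $\rho_{u_0}$ determines
$a_t$. For $i<\omega$ and $u=u_i$ we have
\[
(u_{i+1},\pi_{t,i})=
\begin{cases}
(u,\ \pi_{u,i}) & \text{if $a_u$ and $a_t$ agree on bit $i+1$,}\\
(\pi_{u,i},\ u) & \text{otherwise.}
\end{cases}
\]
For $u=0$ both sides are $(0,0)$. For $u>0$, consider the steps before $t$ whose address begins with
the first $i$ bits of $a_t$. The last of them is $u$, and $\pi_{u,i}$ is the last of them whose next bit
differs from that of $a_u$. This gives both cases. The old content of $a_t$ is $v_{u_\omega}$. Hence
$\rho_t$ is computable in polynomial time from $e$ and $t$ by successively looking up the $\omega+1$
records $\rho_{u_0},\dots,\rho_{u_\omega}$, all of times smaller than $t$.

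\emph{A circuit with negations.} Let $\enc(0),\dots,\enc(t_{\max})$ be the $W$-element subsets of $D$
in lexicographic order. Thus $\enc(0)$ consists of the first $W$ elements of $D$, and $\enc(t_{\max})$
of the last $W$. The map $\enc$ and its inverse are computable in polynomial time by summing binomial
coefficients. Polynomial-time functions have logspace-uniform circuits. So we can construct in
logarithmic space a Boolean circuit with inputs $D$, with $e$ built in, and with $\omega+1$ look-up
boxes, that behaves as follows. On input $\enc(t)$ with $t\ge1$, provided that each box answers a query
$\enc(u)$ by $\rho_u$, it asks the queries $\enc(u_0),\dots,\enc(u_\omega)$ and outputs $\rho_t$.

\emph{Removing negations.} Replace each wire $y$ by two gates $y^+$ and $y^-$, meant to carry its value
and the complement. Boolean gates are translated by De Morgan's laws. For an input $c$, let $c^+$ be the
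input gate. Following Berkowitz \cite{Ber}, let $c^-$ test whether at least $W$ of the inputs other than
$c$ are $1$. On a $W$-element set $x$, this holds iff $c\notin x$. The test has a logspace-uniform
monotone circuit, given by the recurrence
$\mathrm{Th}_j(y_1,\dots,y_i)=\mathrm{Th}_j(y_1,\dots,y_{i-1})\vee
(\mathrm{Th}_{j-1}(y_1,\dots,y_{i-1})\wedge y_i)$.

Let $y_j$ be the $j$-th output wire, and let the constants $\rho_{0,j}^+$ and $\rho_{0,j}^-$ be the
$j$-th bit of $\rho_0$ and its complement. Add the gates
\[
\mathit{zero}^+=\bigwedge_{c\in\enc(0)}c^+,\qquad
\mathit{zero}^-=\bigvee_{c\in\enc(0)}c^-,\qquad
o_j^\pm=(\mathit{zero}^+\wedge\rho_{0,j}^\pm)\vee(\mathit{zero}^-\wedge y_j^\pm).
\]
For a box with query wires $(q_c)_{c\in D}$, the two gates of its $j$-th answer wire are the calls
$(o_j^\pm;(q_c^+)_{c\in D})$.

We show by induction on $t$ that at $\enc(t)$ the gates $o_j^+$ and $o_j^-$ have as values the $j$-th
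bit of $\rho_t$ and its complement. For $t=0$, the gate $\mathit{zero}^+$ has value $1$ and
$\mathit{zero}^-$ has value $0$, so no value of $y_j^\pm$ is needed. For $t\ge1$ these two values are
exchanged. We then go through the wires in order, and each pair of gates gets its intended values. At a
box this follows from the induction hypothesis, because its query is $\enc(u_i)$ with $u_i<t$.

Finally, let $j$ be the position of the acceptance flag. Let $g_{\mathrm{out}}$ be the call with target
$o_j^-$ whose arguments are the constants describing $\enc(t_{\max})$.
\end{proof}

\subsection{From Recursive Circuits to Formulas}

The circuit grows with $n$, but the formula must not. The formula therefore keeps the number of the
current gate in the registers and recomputes the wiring when it needs it.

\begin{lemma}\label{lem:formula}
There is a constant $R_0$, and for each $m\ge1$ an alternation-free formula $\Phi_m\in\HL d$ of width
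$m$ and size $\Oh(m)$, with the following property. For every sufficiently long specification $e$ with
parameters $m$ and $R=R_0$, the instance $I_e$ satisfies $\Phi_m$ iff $\beta_e=1$.
\end{lemma}

\begin{proof}
\emph{Configurations.} A configuration $(\bar r,x)$ consists of register values
$\bar r=(r_0,\dots,r_{R-1})\in[n]^R$ and a set $x\subseteq D$. Its \emph{code} is the tuple
$(X_1,\dots,X_m)$ with $X_i=\{\bar p:(i,\bar p)\in x\}$ for $i<m$ and
\[
X_m=\{\bar p:(m,\bar p)\in x\}\ \cup\ \{(z,\dots,z): z\in\textstyle\bigcup_jC_j(r_j)\}.
\]
We call the second set in this union the \emph{control part}.

Write $\underline U$ for $\may U1\top$, which says $p_1\in U$. The formula
$E_i\Psi=\mu Z.\Psi\vee\may siZ$ quantifies existentially over the $i$-th component. Let $E$ be the
composition of all $E_i$, and $E_{\neq i}$ the composition of all but $E_i$. The diagonal of $S$ and the
set $K$ are defined by
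\[
\Delta=\mu Z.\Big(\bigwedge_i\may{\{0\}}i\top\Big)\vee\may s1\cdots\may sdZ,\qquad
\mathsf K=\Delta\wedge\underline{[\kappa]} .
\]
Registers are read by
\[
V_{j,i}=\must{b_j}i\,E_{\ne i}(X_m\wedge\Delta).
\]
On the code of $(\bar r,x)$, this holds of $\bar p$ iff $C_j(p_i)\subseteq C_j(r_j)$, that is, iff
$p_i=r_j$.

An \emph{update} $u$ treats each register in one of three ways: it keeps it, increments it modulo $n$,
or sets it to a constant $z\le\max(m,R)$. Accordingly let $\Theta_j$ be $V_{j,1}$, $\may s1V_{j,1}$ or
$\underline{\{z\}}$. Then $\Theta_j$ says that $p_1$ is the new value of register $j$. Put
\[
\Ctl[u]=\Delta\wedge\bigvee_{j\in[R]}\may{c_j}1\Theta_j,\qquad
\Go[u]=G\,\big((X_m\wedge\neg\mathsf K)\vee\Ctl[u]\big).
\]
The formula $\Ctl[u]$ denotes the control part after the update. In the notation for updates we omit
the registers that are kept, and abbreviate $r_0:=q$ by $q$.

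\emph{Register programs.} A register program has at most $R$ lines, numbered from $0$, and $r_0$ holds
the current line. Each line $q$ carries one instruction from Fig.~\ref{fig:instr}, which also gives its
formula $\Psi_q$. For such a program define
\[
\Phi_m=\Big(\mu F.\lambda X_1\dots\lambda X_{m-1}.\,\mu G.\lambda X_m.
\bigvee_q\big(E(V_{0,1}\wedge\underline{\{q\}})\wedge\Psi_q\big)\Big)\
\underbrace{\bot\cdots\bot}_{m-1}\ \Ctl[\text{all registers}:=0],
\]
with all variances $+$. Apart from the abbreviations $\vee$ and $\must ai$, negation is applied to
closed formulas only. So $\Phi_m$ is well typed and alternation-free. The fixpoint $F$ has width $m$.
The fixpoint $G$ has arity $1$ and a context within $\{X_1,\dots,X_{m-1}\}$. All other fixpoints have
arity $0$ and a context within $\{X_1,\dots,X_m\}$. Thus $\Phi_m$ has width $m$. For a fixed program and
fixed $R$, the formulas for \textsf{read} and \textsf{call} have size $\Oh(m)$ and the others have
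constant size. So $\Phi_m$ has size $\Oh(m)$.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
instruction & formula $\Psi_q$\\ \hline\hline
\textsf{true}, \textsf{false} & $\top$, $\bot$\\ \hline
$q'$ \textsf{and} $q''$, \ $q'$ \textsf{or} $q''$ &
$\Go[q']\wedge\Go[q'']$, \ $\Go[q']\vee\Go[q'']$\\ \hline
\textsf{inc} $r_j$, \textsf{goto} $q'$ & $\Go[q',\,r_j:=r_j+1]$\\ \hline
\textsf{if} $r_j\in U$ \textsf{then} $q'$ \textsf{else} $q''$ &
$\big(E(V_{j,1}\wedge\underline U)\wedge\Go[q']\big)\vee
\big(E(V_{j,1}\wedge\neg\underline U)\wedge\Go[q'']\big)$\\ \hline
\textsf{here} & $\mathsf H=\bigwedge_{i=1}^dV_{i,i}$\\ \hline
\textsf{read} &
$\bigvee_{i=1}^m\big(E(V_{d+1,1}\wedge\underline{\{i\}})\wedge E(X_i\wedge\mathsf H)\big)$\\ \hline
\textsf{call} $q',q''$ & $F\ Y_1\cdots Y_{m-1}\ \big((Y_m\wedge\neg\mathsf K)\vee\Ctl[q']\big)$\\
 & where $Y_i=\Go[q'',\,r_{d+1}:=i]$
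\end{tabular}
\caption{Instructions and their formulas. Here $j\ge1$, and $U$ is $\{0\}$ or $\{p:e_p=1\}$.}
\label{fig:instr}
\end{figure}

Let $f$ be the function denoted by the outer fixpoint. Let $A(\bar r,x,\bar p)\in\{0,1\}$ tell whether
$\bar p$ belongs to the value of $f$ on the code of $(\bar r,x)$. Unfold both fixpoints once. Then $F$
denotes $f$ and $G$ denotes $f(X_1,\dots,X_{m-1},\cdot)$, and every call of either evaluates $f$ on the
code of a configuration. So, if $r_0$ is a line of the program, $A(\bar r,x,\bar p)$ satisfies the
following equation, according to the instruction on that line.
\begin{itemize}
\item For the first four rows of Fig.~\ref{fig:instr}, it equals the constant, the conjunction or
disjunction of the values of $A$ at the two successor configurations, or the value at the unique
successor. In each case $x$ and $\bar p$ are unchanged.
\item For \textsf{here}, it is $1$ iff $\bar p=(r_1,\dots,r_d)$.
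\item For \textsf{read}, provided that $c=(r_{d+1},(r_1,\dots,r_d))$ lies in $D$, it is $1$ iff
$c\in x$.
\item For \textsf{call} $q',q''$, it equals $A(\bar r[r_0:=q'],y,\bar p)$, where
\[
y=\{(i,\bar p')\in D: A(\bar r[r_0:=q'',r_{d+1}:=i],x,\bar p')=1\}.
\]
\end{itemize}

\emph{The program.} Increments modulo $n$ and zero tests suffice to clear, copy and decrement
registers. With the test $e_{r_j}=1$, the registers can therefore act as two-way heads on $e$. A constant
number of such heads can simulate any deterministic logspace machine \cite{Har}: its work tape is cut
into a constant number of pieces, each stored as a number below $n$. We keep a gate number of the circuit
from Lemma~\ref{lem:circuit} in a constant number of \emph{gate registers}, distinct from
$r_0,\dots,r_{d+1}$. Terminating deterministic routines, which first clear their scratch registers, can
then compute the type and the wiring of this gate and decide membership in $D$.

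Starting at line $0$, the program loads $g_{\mathrm{out}}$ into the gate registers and jumps to a line
\textsf{eval}. To \emph{evaluate} a gate means to load it and jump to \textsf{eval}. From there the
program proceeds according to the current gate $g$.
\begin{itemize}
\item For a constant, it executes \textsf{true} or \textsf{false}.
\item For an input $c$, it loads $c$ into $(r_{d+1},(r_1,\dots,r_d))$ and executes \textsf{read}.
\item For a conjunction or disjunction, it branches by \textsf{and} or \textsf{or} and evaluates the two
predecessors.
\item For a call $(g';(g_c)_{c\in D})$, it executes \textsf{call} $q',q''$. The routine at $q'$ evaluates
$g'$. The routine at $q''$ loops through all values of $(r_1,\dots,r_d)$ for which
$c=(r_{d+1},(r_1,\dots,r_d))$ lies in $D$. It forms the disjunction, over these values, of
``\textsf{here} and evaluate $g_c$''.
\end{itemize}
This is one fixed program, since it reads $m$ and $R$ from $e$. Let $R_0$ bound its numbers of lines and
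registers.

We claim that $g(x)\Downarrow b$ implies $A(\bar r,x,\bar p)=b$ for all $\bar p$ and all $\bar r$ with
$r_0=\textsf{eval}$ and $g$ in the gate registers. We use induction on the derivation of
$g(x)\Downarrow b$. For constants, inputs, conjunctions and disjunctions, the claim follows directly
from the equations above. For a call, let $b_c$ be the values of the gates $g_c$ in the derivation.
Consider the routine at $q''$, started with $r_{d+1}=i$ at a tuple $\bar p'$ such that
$c=(i,\bar p')\in D$. The test \textsf{here} makes all disjuncts false except the one for $c$, and that
one has value $b_c$ by the induction hypothesis. So $y=\{c:b_c=1\}$, and the induction hypothesis for
$g'(y)\Downarrow b$ gives the claim.

The arguments in $\Phi_m$ form the code of $(\bar0,\emptyset)$, and
$g_{\mathrm{out}}(\emptyset)\Downarrow\beta_e$. Hence $\sem{\Phi_m}$ is $S$ if $\beta_e=1$ and is empty
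otherwise.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a constant $c$ with the following property. For every $m\ge1$ there is an
alternation-free formula $\Phi_m\in\HL d$ of width and weight $m$ and of size $\Oh(m)$, over $\Oh(m)$
actions, such that every deterministic word RAM deciding the model checking problem for $\Phi_m$ takes,
for every sufficiently large $n$, at least
\[
2^{mn^d}/n^c
\]
steps on some instance whose LTS have $n$ states each.
\end{theorem}

\begin{proof}
Take $\Phi_m$ and $R_0$ from Lemma~\ref{lem:formula}. Let $\Pi$ decide whether a given tuple satisfies
$\Phi_m$, and let $\omega=\Oh(N)$ be its word length on LTS with $n$ states. For all large $n$ there is
a specification $e$ of length $n$ that encodes $\Pi,m,R_0,\omega$.

Suppose that $\Pi$ halts on $I_e$ within $t_{\max}$ steps. By its correctness and
Lemma~\ref{lem:formula}, it accepts iff $\beta_e=1$. By the definition of $\beta_e$, it accepts iff
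$\beta_e=0$. This is a contradiction. So the number of steps is at least
\[
t_{\max}+1=\binom{|D|}{W}\ \ge\ \frac{2^{|D|}}{|D|+1}\ \ge\ \frac{2^{mN}}{2^\kappa\cdot mN}.
\]
Since $2^\kappa\le(2n)^{2R_0}\le n^{4R_0}$ and $mN\le n^{d+1}$, we can take $c=4R_0+d+1$.
\end{proof}

This matches Cor.~\ref{cor:upper} up to a polynomial factor. As $\Phi_m$ has size $\Theta(m)$, it also
settles the dependence of the exponent on the size of the formula.

\begin{corollary}
On two LTS with at most $n$ states each, $\HL2$ formulas of size $k$ can be checked in time
$2^{\Oh(kn^2)}$. No deterministic word RAM checks them in time $f(k)\cdot2^{g(k)n^2}$, for any function
$f$ and any $g(k)=o(k)$.
\end{corollary}

A formula of weight at most $m$ that is equivalent to $\Phi_{m+1}$ would give an algorithm for
$\Phi_{m+1}$ with running time $2^{mn^d}n^{\Oh(1)}$. So the two theorems also separate the fragments of
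bounded weight.

\begin{corollary}
For all $d\ge1$ and $m\ge0$, no $\HL d$ formula of weight at most $m$ is equivalent to $\Phi_{m+1}$ over
finite LTS.
\end{corollary}

\section{Conclusion and Further Work}
\label{sec:concl}

We have shown that the worst-case cost of checking a fixed order-1 formula of dimension $d$ and weight
$w$ is $2^{wn^d}$, up to a polynomial factor, on deterministic word RAMs. A generic equivalence checker
can therefore be substantially faster only by using more about a defining formula than its weight. The
trace formula in Sect.~\ref{sec:logic} is an example. Each of its arguments depends on one component
only, and the subset construction decides it in time $2^{\Oh(n)}$.

Our hard formulas are alternation-free. For fixed alternating formulas of width $m$, the worst case lies
between $2^{mn^d}$ and $2^{2mn^d}$, up to polynomial factors, and we do not know where. The question
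resembles that of solving B\"uchi games on sparse graphs in subquadratic time. The diagonal argument
also says nothing about randomised algorithms. Finally, it would be interesting to have bounds of the
same precision at orders above 1.

\appendix
\section{Construction of the Automata}
\label{sec:app}

We prove Prop.~\ref{prop:aut}, following the recursion of \cite{JL,CFGO}.

\medskip\noindent\textbf{Definition.} The automaton $\mathcal A_{L,0}$ has one state with a loop on
$0$. For $h\ge1$ we use auxiliary automata $\mathcal B_{L,h}$ over $\{0,\dots,2h-1\}$. The automaton
$\mathcal B_{0,h}$ has one state with loops on the even letters. For $L\ge1$, the automaton
$\mathcal B_{L,h}$ consists of three parts, which are copies of $\mathcal B_{L-1,h}$,
$\mathcal A_{L,h-1}$ and $\mathcal B_{L-1,h}$. It starts in the first part. Every transition that is
undefined in one of the first two parts leads to the initial state of the next part. Finally,
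$\mathcal A_{L,h}$ is $\mathcal B_{L,h}$ with a transition on $2h$ from every state to the initial one.

\medskip\noindent\textbf{Size.} The number of states satisfies $s(L,0)=s(0,h)=1$ and
$s(L,h)=2s(L-1,h)+s(L,h-1)$. Pascal's rule gives $s(L,h)\le2^L\binom{L+h}h$. The recursion has depth at
most $L+h$, which gives the construction time.

\medskip\noindent\textbf{Property (a).} We treat both families together, by induction on $L+h$. The
one-state cases are clear. An infinite run of $\mathcal B_{L,h}$ eventually stays in one part, which it
enters at the initial state, so the induction hypothesis applies. In a word on which
$\mathcal A_{L,h}$ has a run, either $2h$ occurs infinitely often, or $\mathcal B_{L,h}$ has a run on a
suffix.

\medskip\noindent\textbf{Property (b).} We use the same induction, and the one-state cases are again
clear. For $\mathcal A_{L,h}$, cut the path at the vertices of priority $2h$. Each piece is a path in
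the graph without these vertices, so the claim for $\mathcal B_{L,h}$ applies to it.

For $\mathcal B_{L,h}$ with $L\ge1$, let $Q_1,\dots,Q_j$ be the strongly connected components visited by
the path, in order. If together they have fewer than $2^{L-1}$ odd vertices, then the run stays in the
first part. Otherwise let $i$ be least such that $Q_1\cup\dots\cup Q_i$ has at least $2^{L-1}$ odd
vertices. The components before $Q_i$ have fewer than $2^{L-1}$ odd vertices in total, and so do those
after $Q_i$.

By induction, the run leaves the first part, if at all, on reading a vertex in $Q_i$ or later. If a
further vertex of $Q_i$ follows, then every vertex of $Q_i$ lies on a cycle, so $Q_i$ has no vertex of
priority $2h-1$. By induction, the run thus leaves the second part, if at all, on reading a vertex after
$Q_i$. The third part then has a run on the rest of the path, again by induction. \qed

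\end{document}
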